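# Dimension-Optimal Multiplier Bootstrap for Linear Stochastic Approximation with Independent and Markov Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately an online multiplier bootstrap reproduces the law of the Polyak–Ruppert averaged error of linear stochastic approximation (LSA) in dimension $d$. For independent data, we show that the usual procedure with bounded weights has error of order $d/\sqrt n$ in convex distance, up to logarithmic factors, for every step-size exponent $\gamma\in[1/2,1)$. This improves the bound $d^2/\sqrt n+d^{3/2}/n^{\gamma/2}$ of Butyrin et al. (2025). For uniformly ergodic Markov data we obtain the same rate, using block multipliers and an extrapolation in the block length. We also show that no estimator of the law can beat the rate $d/\sqrt n$.

## 1 Introduction

The LSA algorithm solves a linear system $\bar A\theta^\star=\bar b$ in $\mathbb R^d$ from noisy coefficients $A_k=A(Z_k)$ and $b_k=b(Z_k)$. Its iterates, their Polyak–Ruppert average [25] and the rescaled error are
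$$\theta_k=\theta_{k-1}-\alpha_k(A_k\theta_{k-1}-b_k),\qquad \bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k,\qquad T_n=\sqrt n(\bar\theta_n-\theta^\star),$$
where $\theta_0$ is deterministic and $\alpha_k=c_0(k+k_0)^{-\gamma}$.

Confidence sets for $\theta^\star$ require an estimate of the law of $T_n$. The multiplier bootstrap of [3] supplies one by running randomly weighted copies of the recursion on the same data. We measure its accuracy by the convex distance
$$\rho(\mu,\mu')=\sup\{|\mu(B)-\mu'(B)|:\ B\subset\mathbb R^d\text{ convex and Borel}\}.$$

For independent data with noise of norm $O(\sqrt d)$, Butyrin et al. [1, Theorem 4 and Remark 4] bound the bootstrap error by
$$d^2n^{-1/2}+d^{3/2}n^{-\gamma/2}\tag{1.1}$$
up to logarithms. The later paper [2] reaches $n^{-1/2}$ in fixed dimension. Neither determines the correct dependence on $d$. Neither covers Markov data, for which [1] lists the construction of a suitable multiplier bootstrap as an open question. This paper contributes the following.

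- **Independent data.** The procedure analysed in [1] has error $d/\sqrt n$ up to logarithms (Theorem 4(i)). Ignoring logarithms, the admissible dimension grows from $o(n^{1/4}\wedge n^{\gamma/3})$ to $o(n^{1/2})$.
- **Markov data.** A block version of the procedure has the same error (Theorem 4(ii)). It reproduces both the long-run covariance and the bias caused by dependence.
- **Optimality.** Every estimator of the law of $T_n$ has worst-case error at least $c\min\{1,d/\sqrt n\}$ (Theorem 3).

The main tool is a Berry–Esseen bound for functions of independent variables (Theorem 1). We apply it once to the data and once to the multipliers.

**Notations.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For a random vector or matrix $Y$, $\|Y\|_p$ is the $L^p$ norm of $|Y|$ or $\|Y\|$, and $\|Y\|_{F,p}$ is that of $\|Y\|_F$. The vector $\eta$ is standard Gaussian in $\mathbb R^d$ and $\Phi$ is its law. Inside $\rho$, a random vector stands for its law. Matrix products have the latest factor on the left, and empty products equal $I$. Throughout, $n\ge3$ and $L=\log n$.

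## 2 Related works

For independent data, a bootstrap rate $n^{-1/4}$ was proved in [4] and improved to (1.1) in [1]. Both papers use the Shao–Zhang inequality [26]. The dimension-explicit Gaussian approximation for temporal difference (TD) learning in [6] retains a term of order $n^{-\gamma/2}$. For fixed $d$ and bounded weights, [2, Theorem 3.1] gives a bootstrap error $O(n^{-1/2})$ in expectation and $O(\sqrt{\log n/n})$ with high probability. The constant there depends on $d$.

For Markov data, independent multipliers are inconsistent in general [9, Proposition 1]. The paper [5] treats scalar projections. It obtains the rate $n^{-1/4}$ for Gaussian approximation and $n^{-1/10}$ for a multiplier subsample bootstrap. For TD learning, [8] gives a Gaussian approximation of order $n^{-1/4}\log n$ over convex sets. In dimension one, [7] identifies a bias of order $n^{1/2-\gamma}$ and obtains the rate $n^{-\gamma/2}$ after removing it.

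Block resampling and block multipliers go back to [16, 17]. Combining two block lengths to cancel the leading bias of a covariance estimate is an idea of Politis and Romano [18]. We apply it to the bootstrap mean as well.

For sums of independent isotropic vectors of norm $O(\sqrt d)$, Bentkus' theorem [10] gives $d^{7/4}/\sqrt n$, and the recent preprint [11] gives $d^{3/2}/\sqrt n$. Martingales with deterministic terminal quadratic variation are treated in [12]. Our proof of Theorem 1 uses a covariance identity of the type introduced by Chatterjee [13] (see also [14]) and a self-bounding inequality for the distance, as in Götze [15]. The gain in dimension comes from combining these with Prékopa's theorem [24].

## 3 Main results

Let $\varepsilon(z)=A(z)\theta^\star-b(z)$ and $\varepsilon_k=\varepsilon(Z_k)$.

**A1.** The sequence $(Z_k)_{k\ge0}$ is a Markov chain on a standard Borel space, with kernel $\mathrm P$, invariant law $\pi$ and arbitrary initial law. The integer $h\ge1$ satisfies $\sup_z d_{\rm TV}(\mathrm P^h(z,\cdot),\pi)\le n^{-6}$.

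For i.i.d. data one takes $h=1$. If $\mathrm P^{t_{\rm mix}}$ has Dobrushin coefficient at most $1/4$, one can take $h=t_{\rm mix}\lceil5\log n\rceil$. For $r\ge0$ define
$$\Lambda_r=\Lambda_{-r}^\top=\mathbb E_\pi[\varepsilon(Z_r)\varepsilon(Z_0)^\top],\qquad \nu_r=\mathbb E_\pi[(A(Z_r)-\bar A)\varepsilon(Z_0)],$$
and put $\Sigma_\varepsilon=\sum_{r\in\mathbb Z}\Lambda_r$ and $\nu=\sum_{r\ge1}\nu_r$.

**A2.** We have $\pi(A)=\bar A$, $\pi(b)=\bar b$, $\sup_z\|A(z)\|\le C_A$ and $\|\varepsilon\|_\infty=\sup_z|\varepsilon(z)|<\infty$. The matrix $-\bar A$ is Hurwitz, and $\Sigma_\varepsilon\succeq\lambda(I+\Lambda_0)$ for some $\lambda>0$.

For i.i.d. data $\Sigma_\varepsilon=\Lambda_0$. The last condition is then the non-degeneracy assumption of [1], with $\lambda=\min\{1,\lambda_{\min}(\Sigma_\varepsilon)\}/2$.

By [1, Proposition 1], there are $Q\succ0$ and $a,\alpha_\infty>0$ such that
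$$\|I-\alpha\bar A\|_Q^2\le1-a\alpha\qquad(0\le\alpha\le\alpha_\infty).\tag{3.1}$$
Here $\|\cdot\|_Q$ is the operator norm induced by $(x^\top Qx)^{1/2}$. Let $\kappa_Q$ be the condition number of $Q$.

Constants $c,C,C_0$ depend only on $\gamma,c_0,C_A,a,\alpha_\infty,\kappa_Q,\lambda$ and the bound $C_w$ on the multipliers in Section 4. In particular, they do not depend on $d$, $n$, $h$ or $k_0$.

**A3.** We have $\gamma\in[1/2,1)$, $c_0>0$ and $k_0^\gamma\ge C_0h\log n$, where $C_0$ is a sufficiently large constant.

We write $x\lesssim y$ if $x\le Ck_0^Cy$, and $\tilde O(y)$ for a quantity of norm $\lesssim y$. For matrices, $\tilde O$ refers to the Frobenius norm. When $h$ and $k_0$ are polylogarithmic in $n$, as A1 and A3 permit, the hidden factor is polylogarithmic. For comparison, [1, A5] requires $k_0^\gamma$ to be at least of order $\log^2(nd)$. Finally, put
$$R=\max\{\sqrt d,\ \|\varepsilon\|_\infty,\ |\theta_0-\theta^\star|\}.$$
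In the scaling behind (1.1), $R^2$ is of order $d$.

### 3.1 Gaussian approximation for functions of independent variables

Let $F=F(X_1,\dots,X_N)$, where the $X_u$ are independent. Let $F^{(u)}$ be obtained by replacing $X_u$ with an independent copy $X_u'$, and set $D_uF=F-F^{(u)}$. By convention $D_uD_u=D_u$.

**Theorem 1.** *Let $N\le n$ and $p=8L$. Let $F\in\mathbb R^d$ have mean zero and covariance $I$. Suppose that, for some $s>0$ and $K\ge1$,*
$$\max_v\sum_u\|D_uD_vF\|_p\le s,\qquad \sum_u\mathbb E[D_uF\,(D_uF)^\top]\preceq KI.$$
*Then, with an absolute constant $C$,*
$$\rho(F,\eta)\le CL^{5/2}\big(Ks\sqrt d+s^2\sqrt N\big).$$

In our applications $s$ is of order $\sqrt{d/n}$ up to logarithms, so both terms are of order $d/\sqrt n$.

### 3.2 Gaussian approximation for averaged LSA iterates

Define $G_{j:k}=\prod_{i=j}^k(I-\alpha_i\bar A)$ and
$$Q_k=\alpha_k\sum_{j=k}^{n-1}G_{k+1:j},\qquad m_n=\frac1{\sqrt n}\sum_{k=1}^{n-1}\alpha_kQ_k\nu,\qquad \Sigma_n=\frac1n\sum_{k=1}^{n-1}Q_k\Sigma_\varepsilon Q_k^\top .$$

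**Theorem 2.** *Under A1–A3, $\rho\big(T_n,\mathcal N(m_n,\Sigma_n)\big)\lesssim R^2/\sqrt n$.*

For independent data $m_n=0$. For Markov data $m_n$ is of order $n^{1/2-\gamma}|\nu|$, so an accurate bootstrap has to reproduce it.

### 3.3 Lower bound for estimating the law of the error

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. For all $d\ge1$, $n\ge3$ and all positive step sizes, there is a finite family $\mathcal M$ of i.i.d. models with*
$$A\equiv I,\qquad\theta_0=\theta^\star=0,\qquad\Sigma_\varepsilon\succeq I/4,\qquad R^2\le C(d+\log n),$$
*such that every probability measure $\hat\mu$ computed from $n$ observations satisfies*
$$\max_{\mathcal M}\ \mathbb E\,\rho\big(\hat\mu,\operatorname{Law}(T_n)\big)\ge c\min\{1,d/\sqrt n\}.$$

## 4 Multiplier bootstrap for LSA

Let $(W_i)_{i\in\mathbb Z}$ be i.i.d. and independent of the data, with $\mathbb EW_i=\operatorname{Var}W_i=1$ and $|W_i|\le C_w$. For a block length $g$, set $w_k=W_{\lceil k/g\rceil}$ and run
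$$\theta^{\mathsf b}_k=\theta^{\mathsf b}_{k-1}-\alpha_kw_k(A_k\theta^{\mathsf b}_{k-1}-b_k),\qquad\theta_0^{\mathsf b}=\theta_0.$$
Let $\bar\theta_n^{\mathsf b}$ be the average of $\theta^{\mathsf b}_0,\dots,\theta^{\mathsf b}_{n-1}$, and put $T_g^{\mathsf b}=\sqrt n(\bar\theta_n^{\mathsf b}-\bar\theta_n)$. The case $g=1$ is the procedure of [1, 3].

A superscript $\mathsf b$ on $\mathbb E$, $\operatorname{Cov}$ or $\operatorname{Law}$ means that the data are held fixed. Set
$$\mu_g=\mathbb E^{\mathsf b}T_g^{\mathsf b},\qquad V_g=\operatorname{Cov}^{\mathsf b}T_g^{\mathsf b},\qquad \tilde\mu=2\mu_{2h}-\mu_h,\qquad\tilde V=2V_{2h}-V_h.$$
If $\tilde V\succ0$, then $V_{2h}\succeq\tilde V/2\succ0$, and we define the corrected replicate
$$\tilde T^{\mathsf b}=\tilde\mu+\tilde V^{1/2}V_{2h}^{-1/2}(T^{\mathsf b}_{2h}-\mu_{2h}).$$
Otherwise we set $\tilde T^{\mathsf b}=T_{2h}^{\mathsf b}$.

The replicates are computed in one pass over the data, and the affine correction is applied once at the end. As in [1, 2], we analyse exact conditional laws. In practice these laws and their moments are approximated by simulating many replicates.

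**Theorem 4.** *Assume A1–A3. Each of the following holds with probability at least $1-1/n$.*

*(i) If the data are i.i.d. and $h=1$, then*
$$\rho\big(\operatorname{Law}^{\mathsf b}(T_1^{\mathsf b}),\operatorname{Law}(T_n)\big)\le Ck_0^C\frac{R^2}{\sqrt n}.$$

*(ii) For every chain satisfying A1,*
$$\rho\big(\operatorname{Law}^{\mathsf b}(\tilde T^{\mathsf b}),\operatorname{Law}(T_n)\big)\le Ck_0^C\frac{R^2}{\sqrt n}.$$

*In particular, if $R^2=O(d)$ and $k_0$ is polylogarithmic in $n$, both errors are at most $d(\log n)^{O(1)}/\sqrt n$.*

The proof is in Section 5.4. It compares both laws with $\mathcal N(m_n,\Sigma_n)$. Blocks of length $g$ retain a fraction $1-|r|/g$ of the lag-$r$ contribution to the bias and to the covariance. The correction works because $2(1-\frac{|r|}{2h})-(1-\frac{|r|}h)=1$.

**Remark.** Let $\Delta$ be the bound in Theorem 4. Fix a norm, and let $\hat q$ be the conditional $(1-\delta)$-quantile of the norm of the replicate. On the event of the theorem, $\hat q$ is at least the $(1-\delta-\Delta)$-quantile of the norm of $T_n$. So the ball of radius $\hat q/\sqrt n$ around $\bar\theta_n$ covers $\theta^\star$ with probability at least $1-\delta-\Delta-1/n$.

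**Discussion.** By Theorem 3, the powers of $d$ and $n$ in Theorem 4 cannot be improved. Part (i) removes a factor $d$ from the first term of (1.1) and eliminates the second term. Part (ii) replaces the rate $n^{-1/10}$ for scalar projections in [5] by $d/\sqrt n$ over all convex sets.

We assume bounded weights, as in [2], whereas [1] asks only for a third moment. We have not optimized the logarithms. For independent data in fixed dimension, [2] remains sharper by a logarithmic factor and allows a fixed $k_0$.

## 5 Proofs

The known results that we use are stated in Section 5.6 as (F1)–(F5).

### 5.1 Proofs of Section 3.1

All constants in this subsection are absolute. Put $\kappa=\rho(F,\eta)$. We may assume that $L^{5/2}(Ks\sqrt d+s^2\sqrt N)$ is below any prescribed absolute constant.

**Step 1: quadratic sums.** Let $\Delta_u=D_uF$ and $\xi_u=\mathbb E[\Delta_u\mid X_1,\dots,X_u]$. Then $F=\sum_u\xi_u$, and integrating $\xi_u$ over $X_u$ gives zero. Since $F^{(u)}$ does not involve $X_u$, every bounded vector field $\psi$ satisfies
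$$\mathbb E\langle F,\psi(F)\rangle=\sum_u\mathbb E\langle\xi_u,\psi(F)-\psi(F-\Delta_u)\rangle.\tag{5.1}$$
Similarly, $\sum_u\mathbb E\xi_u\Delta_u^\top=\sum_u\mathbb E\xi_u\xi_u^\top=I$. Taking the trace gives $d\le Ns^2$, so $s^2\ge1/n$.

Stack $\xi_u$ and $\Delta_u$ into $Y_u\in\mathbb R^{2d}$, so that $\|Y_u\|_p\le2s$. By Jensen's inequality, resampling the pair $(X_v,X_v')$ changes $Y_u$ by at most $4\|D_uD_vF\|_p$ in $L^p$. It therefore changes $\Theta=\sum_uY_uY_u^\top$ by at most $16s^2$ in $\|\cdot\|_{F,p/2}$. By (F1),
$$\|\Theta-\mathbb E\Theta\|_{F,p/2}\le C\beta,\qquad\beta=s^2\sqrt{NL}.$$
In particular, $\mathbb E\|\sum_u\xi_u\Delta_u^\top-I\|_F\le C\beta$. As $\beta$ is small, Markov's inequality shows that the event
$$\mathcal A=\Big\{\max_u|\Delta_u|\le3s,\quad\sum_u(\xi_u\xi_u^\top+\Delta_u\Delta_u^\top)\preceq4KI\Big\}$$
has probability at least $1-2n^{-4}$.

**Step 2: a positive majorant of the Hessian.** Define $t$ by $\sqrt t=C_1KsL^{3/2}$, with $C_1\ge1$ to be chosen. Then $t\ge1/n$, and we may assume $t\le1/2$.

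Fix a convex set $B$ with $\Phi(B)>0$ and let $f_\tau(x)=\mathbb P(x+\sqrt\tau\eta\in B)$. With $E=\{x+\sqrt\tau\eta\in B\}$,
$$\nabla f_\tau(x)=\tau^{-1/2}\mathbb E[\eta\mathbf 1_E],\qquad\nabla^2f_\tau(x)=\tau^{-1}\mathbb E[(\eta\eta^\top-I)\mathbf 1_E].$$
Testing the second formula against symmetric matrices gives $\|\nabla^2f_\tau\|_F\le\sqrt2/\tau$. Apply the one-dimensional Gaussian tail bound in the first formula, to $E$ or to its complement. This gives $|\nabla f_\tau|^2\le C\tau^{-1}m^2\log(e/m)$, where $m=\min\{f_\tau,1-f_\tau\}$.

Fix $\tau\in[t,2]$, and write $f=f_{\tau/2}$ and $\Pi=\nabla f\nabla f^\top/f$. Separating the cases $m\ge1/n$ and $m<1/n$, we get
$$\|\Pi\|\le C/\tau,\qquad \operatorname{tr}\Pi\le CL\tau^{-1}\{f(1-f)+1/n\}.\tag{5.2}$$
By Prékopa's theorem (F5), $f$ is log-concave, that is, $\nabla^2f\preceq\Pi$. Hence $\pm\nabla^2f\preceq2\Pi-\nabla^2f$. With an independent $\zeta\sim\mathcal N(0,\tau I/2)$, define
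$$M(x)=\mathbb E[(2\Pi-\nabla^2f)(x+\zeta)]\succeq0.$$

For $|v|\le3s$, a Gaussian change of variables gives
$$\nabla^2f_\tau(x-v)-\nabla^2f_\tau(x)=\mathbb E\big[\nabla^2f(x+\zeta)\big(e^{-(2\langle\zeta,v\rangle+|v|^2)/\tau}-1\big)\big].$$
The last factor has bounded second moment. Outside an event of probability $2n^{-4}$, its absolute value is at most $Cs\sqrt{L/\tau}$. Therefore, for all vectors $y,z$,
$$\big|y^\top\{\nabla^2f_\tau(x-v)-\nabla^2f_\tau(x)\}z\big|\le Cs\sqrt{L/\tau}\,\{y^\top M(x)y+z^\top M(x)z\}+\frac{C|y||z|}{\tau n^2}.\tag{5.3}$$

**Step 3: a differential inequality.** For $q\in[0,1]$ let $\Psi(q,\tau)=\mathbb Ef_\tau(\sqrt qF)$. For $q>0$, the heat equation and (5.1) give
$$2\partial_\tau\Psi=\mathbb E\operatorname{tr}\nabla^2f_\tau(\sqrt qF),\qquad 2\partial_q\Psi=\sum_u\int_0^1\mathbb E\big[\xi_u^\top\nabla^2f_\tau(\sqrt q(F-r\Delta_u))\Delta_u\big]dr.$$

In the second formula, replace the argument of the Hessian by $\sqrt qF$. By Step 1, the result differs from $2\partial_\tau\Psi$ by at most $C\beta/\tau$. On $\mathcal A$, we bound the replacement error by (5.3). On $\mathcal A^c$, Cauchy–Schwarz bounds its contribution by $CNs^2/(\tau n^2)\le C\beta/\tau$. Thus, with $\vartheta(\tau)=C_2Ks\sqrt{L/\tau}$,
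$$2|\partial_q\Psi-\partial_\tau\Psi|\le C\beta/\tau+\vartheta(\tau)\,\mathbb E\operatorname{tr}M(\sqrt qF).$$
Moreover,
$$\mathbb E\operatorname{tr}M(\sqrt qF)=2\,\mathbb E\operatorname{tr}\Pi(\sqrt qF+\zeta)-2\partial_\tau\Psi .$$

The functions $f$ and $f^2$ take values in $[0,1]$ and have convex superlevel sets. So replacing $F$ by $\eta$ changes $\mathbb E[(f-f^2)(\sqrt qF+\zeta)]$ by at most $2\kappa$.

After this replacement, the expectation equals $\mathbb P(Y\in B,Y'\notin B)$. Here $Y,Y'\sim\mathcal N(0,(q+\tau)I)$ have correlation $1-\tau/(2q+2\tau)$. If $q+\tau\ge1/2$, this probability is at most $Cd^{1/4}\sqrt\tau$ by (F3). Using (5.2), we conclude that for $q+\tau\ge1/2$,
$$|\partial_q\Psi-\partial_\tau\Psi|\le\mathcal E(\tau)-\vartheta(\tau)\partial_\tau\Psi,\qquad \mathcal E(\tau)=\frac{C\beta}\tau+\frac{CKsL^{3/2}}{\tau^{3/2}}\big(\kappa+d^{1/4}\sqrt\tau\big).$$
Equivalently,
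$$\partial_q\Psi-(1-\vartheta)\partial_\tau\Psi\le\mathcal E,\qquad\partial_q\Psi-(1+\vartheta)\partial_\tau\Psi\ge-\mathcal E.\tag{5.4}$$

**Step 4: integration along two curves.** The constants so far do not depend on $C_1$. Take $C_1\ge2C_2$, so that $\vartheta\le1/2$ on $[t,2]$. Let $\tau_\pm(q)$ solve
$$\tau_\pm'=-(1\pm\vartheta(\tau_\pm)),\qquad\tau_\pm(1)=t.$$
Then $t+(1-q)/2\le\tau_\pm(q)\le t+3(1-q)/2$, so (5.4) applies along both curves. Also,
$$|\tau_\pm(0)-1|\le t+CKs\sqrt L\le C\sqrt t.$$
By (F4), $|\Psi(0,\tau_\pm(0))-\Phi(B)|\le C\sqrt{dt}$.

Integrate the first inequality of (5.4) along $\tau_-$ and the second along $\tau_+$. This gives
$$|\Psi(1,t)-\Phi(B)|\le C\sqrt{dt}+2\int_t^2\mathcal E(\tau)\,d\tau .$$
The part of the integral containing $\kappa$ is at most $C\kappa/C_1$. For a large absolute $C_1$, we obtain
$$|\mathbb P(F+\sqrt t\eta\in B)-\Phi(B)|\le\kappa/2+CL^{5/2}(Ks\sqrt d+s^2\sqrt N).\tag{5.5}$$
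This holds for every convex $B$, since the left side vanishes when $\Phi(B)=0$.

**Step 5: removing the smoothing.** Let $r=2\sqrt{2L}$. Write $B^\delta$ for the open $\delta$-neighbourhood of $B$, and $B^{-\delta}$ for the set of points whose open $\delta$-ball lies in $B$.

For the lower bound, take $B_-=B^{-r\sqrt t}$. If $x\notin B$, a separating hyperplane shows that $\mathbb P(x+\sqrt t\eta\in B_-)\le1/n$. Together with (F3), this gives
$$\mathbb P(F\in B)\ge\mathbb P(F+\sqrt t\eta\in B_-)-1/n,\qquad\Phi(B_-)\ge\Phi(B)-Cd^{1/4}r\sqrt t.$$

For the upper bound we may assume $\Phi(B)\ge1/n$, by enlarging $B$ at a cost of $1/n$. Then $\Phi(B^r)\ge1-1/n$ by (F5). Hence the convex set $B_+=B+\sqrt t\,B^r$ satisfies
$$\mathbb P(F\in B)\le\mathbb P(F+\sqrt t\eta\in B_+)+1/n.$$
By convexity, $B_+\subset(1+\sqrt t)B^{r\sqrt t}$. So (F3) and (F4) give $\Phi(B_+)\le\Phi(B)+C\sqrt t(\sqrt d+d^{1/4}r)$.

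Apply (5.5) to $B_\pm$ and take the supremum over $B$. We get $\kappa\le\kappa/2+CL^{5/2}(Ks\sqrt d+s^2\sqrt N)$, which proves Theorem 1. ∎

### 5.2 Proofs of Section 3.2

Theorems 2 and 4 are trivial when their right sides exceed one. By enlarging the final constant $C$, we may assume that $d,k_0\le n$ and that $n$ is large. We may also assume that each of the finitely many terms $\tilde O(R^2/\sqrt n)$ below is smaller than a convenient constant.

#### Reduction to finite dependence

Put $\ell=2h$ and $N=\lceil n/\ell\rceil$, and call $((u-1)\ell,u\ell]$ the $u$-th segment. By A1, the law of $(Z_0,Z_\ell,\dots,Z_{N\ell})$ is within $n^{-5}$ in total variation of $\operatorname{Law}(Z_0)\otimes\pi^{\otimes N}$. Given these endpoints, the interiors of the segments are independent Markov bridges.

Draw the endpoints from the product law instead, and fill in the same bridges using independent uniform variables. The law of the path changes by at most $n^{-5}$. This changes $\operatorname{Law}(T_n)$, and the probability of any event of the data, by at most $n^{-5}$. We therefore work with the modified process.

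Its $u$-th segment is a function of $(U_{u-1},U_u)$, where $U_0,\dots,U_N$ are independent. Here $U_u$ consists of an endpoint and a uniform variable.

Comparison with the original chain gives two facts. If $h\le j\le k$, the law of $(Z_j,Z_k)$ is within $2n^{-5}$ of the stationary law. If $k-j\ge h$, then $\|\mathbb E\varepsilon_k\varepsilon_j^\top\|_F\le CR^2n^{-5}$. Submultiplicativity of the Dobrushin coefficient also gives
$$\sum_{r\ge h}(\|\Lambda_r\|_F+R|\nu_r|)\lesssim R^2n^{-6}.\tag{5.6}$$

#### The weighted recursion

We treat the original and bootstrap recursions together. Let $w$ be either identically one or a multiplier sequence with $g\in\{h,2h\}$. Put $\hat A_k=w_kA_k$, $\hat\varepsilon_k=w_k\varepsilon_k$ and $B_k=\hat A_k-\bar A$. Define
$$x_k=(I-\alpha_k\hat A_k)x_{k-1}-\alpha_k\hat\varepsilon_k,\qquad x_0=\theta_0-\theta^\star,\qquad S=\sum_{k=0}^{n-1}x_k,$$
$$\Gamma_{j:k}=\prod_{i=j}^k(I-\alpha_i\hat A_i),\qquad\hat Q_k=\alpha_k\sum_{j=k}^{n-1}\Gamma_{k+1:j}.$$
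Set $\hat Q_k=Q_k=0$ for $k\ge n$. A superscript indicates the weights when needed. Thus $T_n=S^1/\sqrt n$ and $T_g^{\mathsf b}=(S^w-S^1)/\sqrt n$.

Let $X_u$ consist of $U_u$ and the weights in segment $u$, for all weight sequences under consideration. The $X_u$ are independent. The variable $X_u$ affects the coefficients only at times in
$$I_u=((u-1)\ell,(u+1)\ell]\cap[1,n-1].$$
Coefficients at times at least $2\ell$ apart depend on disjoint sets of coordinates. Unless specified otherwise, $D_u$ may resample the data part of $X_u$, its weight part, or both.

Consider two coefficient sequences, the second marked by primes, and let $y_j=(\hat A_j-\hat A_j')x'_{j-1}+\hat\varepsilon_j-\hat\varepsilon'_j$. Subtracting the recursions gives
$$x_k-x_k'=-\sum_{j\le k}\alpha_j\Gamma_{j+1:k}y_j,\qquad S-S'=-\sum_j\hat Q_jy_j,\tag{5.7}$$
$$\hat Q_k-\hat Q_k'=-\alpha_k\sum_{j>k}\hat Q_j(\hat A_j-\hat A_j')\Gamma'_{k+1:j-1}.\tag{5.8}$$
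Taking $(\bar A,0)$ as the first sequence and $(\hat A_k,\hat\varepsilon_k)$ as the second yields
$$S=\sum_{k=0}^{n-1}G_{1:k}x_0+J+H,\qquad J=-\sum_kQ_k\hat\varepsilon_k,\qquad H=-\sum_kQ_kB_kx_{k-1}.\tag{5.9}$$
For $w\equiv1$, $J$ is the linear statistic used in [1].

Let $t_k=\sum_{i=1}^k\alpha_i$ and $\omega_{j,k}=\exp(-a|t_j-t_k|/4)$. For large $C_0$,
$$\log(\alpha_{i-1}/\alpha_i)\le2/(i+k_0)\le a\alpha_i/16.$$
Hence $\alpha_j/\alpha_k\le\omega_{j,k}^{-1/4}$ for all $j,k\ge0$. Comparison with integrals gives
$$\sum_{k\ge0}\alpha_k^i\omega_{j,k}\le C\alpha_j^{i-1}\ \ (i=0,1,2),\qquad\omega_{0,k}\lesssim\alpha_k,\qquad\sum_{k\le3n}\alpha_k\le C\sqrt n,\qquad\sum_{k\le3n}\alpha_k^2\lesssim1.\tag{5.10}$$

Moving an index by at most $10\ell$ changes $\alpha$ and $\omega$ by bounded factors, and changes $\alpha_k$ by $\tilde O(\alpha_k^2)$. For $k\le10\ell$ we have $1\lesssim\alpha_k^2$. Combining this with the mixing facts above, we get for all $1\le k<n$
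$$\|\mathbb EB_k\|+R^{-1}|\mathbb E\hat\varepsilon_k|+R^{-2}\|\mathbb E\varepsilon_k\varepsilon_k^\top-\Lambda_0\|\lesssim\alpha_k^2.\tag{5.11}$$

All $L^p$ bounds below hold for $2\le p\le C'L$, for any fixed $C'$, provided $C_0$ is large in terms of $C'$. One absolute value of $C'$ covers all our uses of Hölder's inequality.

**Lemma 1.** *For $0\le j\le k\le n$, $\|G_{j+1:k}\|+\|\Gamma_{j+1:k}\|_p\le C\omega_{j,k}$.*

The proof is in Section 5.5. By Lemma 1 and (5.10), $\|x_k\|_p\le CR$ and $\|Q_k\|+\|\hat Q_k\|_p\le C$. We also have
$$\hat Q_k=\alpha_kI+\frac{\alpha_k}{\alpha_{k+1}}\hat Q_{k+1}(I-\alpha_{k+1}\hat A_{k+1})\qquad(k<n),$$
and likewise for $Q_k$. These identities and the recursion for $x_k$ imply, for $|j-k|\le10\ell$,
$$R^{-1}\|x_j-x_k\|_p+\|\hat Q_j-\hat Q_k\|_p+\|Q_j-Q_k\|\lesssim\alpha_k.\tag{5.12}$$

**Lemma 2.** *The following bounds hold.*

*(a) $\|D_ux_k\|_p\lesssim R\alpha_{u\ell}\omega_{u\ell,k}$ and $\|D_u\hat Q_k\|_p\lesssim\alpha_k\omega_{u\ell,k}$.*

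*(b) $R^{-1}|\mathbb Ex_k|+\|\mathbb E\hat Q_k-Q_k\|\lesssim\alpha_k$ and $R^{-1}\|x_k\|_p+\|\hat Q_k-Q_k\|_p\lesssim\sqrt{\alpha_k}$.*

*(c) $\max_v\sum_u\|D_uD_vS\|_p\lesssim R$ and $\|D_uH\|_p\lesssim R\sqrt{\alpha_{u\ell}}$.*

*Proof.* (a) Use (5.7), (5.8) and Lemma 1. Only the indices $j\in I_u$ contribute.

(b) Put $k^-=(k-2\ell)\vee0$. Since $x_{k^-}$ is independent of $B_k$, (5.11) and (5.12) give $|\mathbb E[B_kx_{k-1}]|\lesssim R\alpha_k$. Now take expectations in
$$x_k=G_{1:k}x_0-\sum_{j\le k}\alpha_jG_{j+1:k}(\hat\varepsilon_j+B_jx_{j-1}).$$
By (5.10), $|\mathbb Ex_k|\lesssim R\alpha_k$.

By (5.8), $Q_k-\hat Q_k=\alpha_k\sum_{j>k}Q_jB_j\Gamma_{k+1:j-1}$. Remove from $\Gamma_{k+1:j-1}$ its factors with index above $j^-$. The $L^p$ error is $\lesssim\alpha_j\omega_{k,j}$, and the remaining product is independent of $B_j$. Hence $\|\mathbb E[B_j\Gamma_{k+1:j-1}]\|\lesssim\alpha_j\omega_{k,j}$. Summing over $j$ gives $\|\mathbb E\hat Q_k-Q_k\|\lesssim\alpha_k$.

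The two $L^p$ bounds follow from these bounds on the means, part (a), (F1) and (5.10).

(c) By (5.7), $D_uS=-\sum_{k\in I_u}\hat Q_ky_k$, with $\|y_k\|_p\le CR$. Thus $\|D_uS\|_p\lesssim R$, which handles the terms with $|u-v|\le1$.

If $v\ge u+2$, these $y_k$ do not depend on $X_v$. Part (a) then gives $\|D_vD_uS\|_p\lesssim R\alpha_{u\ell}\omega_{u\ell,v\ell}$. By (5.10), the sum over either index is $\lesssim R$.

Finally, subtracting $D_uJ$ from $D_uS$ gives
$$D_uH=-\sum_{k\in I_u}\big\{(\hat Q_k-Q_k)D_u\hat\varepsilon_k+\hat Q_k(D_u\hat A_k)x^{(u)}_{k-1}\big\}.\tag{5.13}$$
The last claim follows from (b). ∎

**Lemma 3.** *Let $w,w'$ be weight sequences as above, and let $\chi:\mathbb Z^2\to[0,1]$. Then*
$$\mathbb ES^w=\sum_k\alpha_kQ_k\sum_{0<r<h}\mathbb E[w_kw_{k-r}]\,\nu_r+\tilde O(R),\tag{5.14}$$
$$\|\operatorname{Cov}(H^w,J^{w'})\|_F+\operatorname{tr}\operatorname{Cov}(H^w)\lesssim R^2\sqrt n,\tag{5.15}$$
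$$\sum_{j,k}\chi(j,k)Q_j\mathbb E[\varepsilon_j\varepsilon_k^\top]Q_k^\top=\sum_k\sum_{|r|<h}\chi(k+r,k)Q_k\Lambda_rQ_k^\top+\tilde O(R^2\sqrt n).\tag{5.16}$$
*Here $j$ and $k$ run from $1$ to $n-1$.*

*Proof.* For (5.14), write
$$\mathbb E[B_kx_{k-1}]=\mathbb EB_k\,\mathbb Ex_{k^-}-\sum_{k^-<j<k}\alpha_j\mathbb E[B_k(\hat A_jx_{j-1}+\hat\varepsilon_j)].$$
The first term is $\tilde O(R\alpha_k^2)$ by (5.11).

In the sum, replace $x_{j-1}$ by $x_{j^-}$, which is independent of $B_k\hat A_j$. By (5.12) and Lemma 2(b), $|\mathbb E[B_k\hat A_jx_{j-1}]|\lesssim R\alpha_k$. For $k>3\ell$ we also have $\mathbb E[B_k\hat\varepsilon_j]=\mathbb E[w_kw_j]\nu_{k-j}+\tilde O(Rn^{-5})$. With (5.6), this gives
$$\mathbb E[B_kx_{k-1}]=-\alpha_k\sum_{0<r<h}\mathbb E[w_kw_{k-r}]\nu_r+\tilde O(R\alpha_k^2).$$
The same formula holds for $k\le3\ell$, because then $1\lesssim\alpha_k^2$. Substitute it into (5.9) and use (5.10) and (5.11).

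For (5.15), let $D_u$ resample all of $X_u$. The trace bound follows from (F1), Lemma 2(c) and (5.10). For the cross term, (F1) gives
$$\operatorname{Cov}(H^w,J^{w'})=\sum_u\mathbb E[(D_uH^w)Y_u^\top],\qquad Y_u=\mathbb E[D_uJ^{w'}\mid X_0,\dots,X_u].$$
The vector $Y_u$ depends only on $(X_{u-1},X_u)$, and $|Y_u|\lesssim R$.

In (5.13), move the index of $\hat Q$ and $Q$ to $k_+=(u+2)\ell$, and the index of $x$ to $k_-=((u-2)\ell)\vee0$. By (5.12), the $L^2$ error is $\lesssim R\alpha_{u\ell}$. The three objects
$$\hat Q_{k_+},\qquad x_{k_-},\qquad\big(Y_u,(D_u\hat A_k,D_u\hat\varepsilon_k)_{k\in I_u}\big)$$
depend on disjoint sets of coordinates, so they are independent. We may thus replace the first two by their means. Lemma 2(b) then gives $\|\mathbb E[(D_uH^w)Y_u^\top]\|_F\lesssim R^2\alpha_{u\ell}$. Summing over $u$ proves (5.15).

In (5.16), the pairs with $|j-k|\ge h$ contribute $\tilde O(R^2n^{-3})$. On either side, the remaining terms with $k$ within $2h$ of $0$ or $n$ contribute $\tilde O(R^2)$. In all other terms, replace $\mathbb E\varepsilon_j\varepsilon_k^\top$ by $\Lambda_{j-k}$ and $Q_j$ by $Q_k$. By (5.12) and (5.10), the total error is $\tilde O(R^2\sqrt n)$. ∎

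**Proof of Theorem 2.** Telescoping gives
$$\bar AQ_k=I-G_{k+1:n}+\sum_{j=k}^{n-1}(\alpha_k-\alpha_{j+1})\bar AG_{k+1:j}.$$
For $n/4\le k\le n/2$, we have $\alpha_k-\alpha_{j+1}\le Cn^{-1-\gamma}(j+1-k)$ and $\|G_{k+1:j}\|\le Ce^{-c(j-k)n^{-\gamma}}$. For these $k$, therefore, $\|\bar AQ_k-I\|\le Cn^{\gamma-1}\le1/2$. By A2,
$$\Sigma_n\succeq cI.\tag{5.17}$$

Let $V=\operatorname{Cov}T_n$. Apply Lemma 3 with $w=w'\equiv1$ and $\chi\equiv1$, and note that $|\mathbb EJ|\lesssim R$. With (5.6), we obtain
$$\mathbb ET_n=m_n+\tilde O(R/\sqrt n),\qquad V=\Sigma_n+\tilde O(R^2/\sqrt n).\tag{5.18}$$
In particular, $V\succeq\Sigma_n/2$.

We apply Theorem 1 to $F=V^{-1/2}(T_n-\mathbb ET_n)$, a function of $N+1\le n$ independent variables. Lemma 2(c) gives the first hypothesis with $s\lesssim R/\sqrt n$.

For the second hypothesis, Cauchy–Schwarz gives
$$\mathbb E[D_uJ(D_uJ)^\top]\preceq8\ell\sum_{k\in I_u}Q_k\mathbb E[\varepsilon_k\varepsilon_k^\top]Q_k^\top.$$
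Combine this with (5.11), the inequality $\Lambda_0\preceq\Sigma_\varepsilon/\lambda$, and $\sum_u\mathbb E|D_uH|^2\lesssim R^2\sqrt n$. We get
$$\frac1n\sum_u\mathbb E[D_uS(D_uS)^\top]\preceq C\ell\,\Sigma_n+\tilde O(R^2/\sqrt n)\,I\preceq C\ell\,V.$$
So we may take $K\lesssim1$, and $\rho(F,\eta)\lesssim(R\sqrt d+R^2)/\sqrt n\lesssim R^2/\sqrt n$. The theorem follows from affine invariance of $\rho$, (5.17), (5.18) and (F4). ∎

### 5.3 Proofs of Section 3.3

Let $M=d(d+1)/2$ and $\delta=1/(100\max\{\sqrt n,d\})$. Identify $\sigma\in\{\pm1\}^M$ with a symmetric sign matrix, and put $\Sigma_\sigma=I+\delta\sigma$. Then $\|\Sigma_\sigma-I\|\le1/100$.

In model $\sigma$, take $A\equiv I$, $b(z)=z$ and $Z_k=Y_k\mathbf 1\{|Y_k|^2\le C(d+L)\}$, where the $Y_k$ are i.i.d. $\mathcal N(0,\Sigma_\sigma)$. Given a small absolute $c_1>0$, choose $C$ so that each truncation has probability at most $c_1/n^2$. The models then have the stated properties.

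Each $Q_k$ is a multiple of $I$, and $Q_{n-1}\ne0$. So $\operatorname{Law}(T_n)$ is within $c_1/n$ of $\mathcal G_\sigma=\mathcal N(0,v\Sigma_\sigma)$ in total variation, where $v>0$ does not depend on $\sigma$.

Let $\mathsf H$ denote the Hamming distance. We claim that
$$\rho(\mathcal G_\sigma,\mathcal G_{\sigma'})\ge\delta\sqrt{\mathsf H(\sigma,\sigma')}/100.\tag{5.19}$$
After a linear change of variables, the two covariances are $I$ and $\operatorname{diag}(1+\lambda_i)$, with $2\delta^2\mathsf H(\sigma,\sigma')\le\sum\lambda_i^2\le1$. Keep either the coordinates with $\lambda_i>0$ or those with $\lambda_i<0$, whichever carry at least half of this sum.

For these marginals, the total variation distance is attained on an ellipsoid, an observation also used in [2, Section 4.2]. The cylinder over this ellipsoid is convex. So (5.19) follows from the lower bound in (F4).

Let $\hat\sigma$ minimize $\rho(\hat\mu,\mathcal G_{\sigma})$ over $\sigma$. Here $\rho$ may be restricted to the finitely many cylinders just used, so that $\hat\sigma$ is measurable. By (5.19),
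$$\rho(\hat\mu,\mathcal G_\sigma)\ge\frac{\delta\sqrt{\mathsf H(\hat\sigma,\sigma)}}{200}\ge\frac{\delta\,\mathsf H(\hat\sigma,\sigma)}{200\sqrt M}.$$

If $\mathsf H(\sigma,\sigma')=1$, apply (F4) to the $n$-fold Gaussian products. The two laws of the data are then within $5\delta\sqrt n+2c_1/n\le1/2$ in total variation. Hence, for uniformly random $\sigma$, each coordinate of $\hat\sigma$ is wrong with probability at least $1/4$ (Assouad's argument).

Some model therefore has $\mathbb E\rho(\hat\mu,\mathcal G_\sigma)\ge\delta\sqrt M/800$. Subtracting $c_1/n$ proves Theorem 3. ∎

### 5.4 Proofs of Section 4

We keep the setting of Section 5.2.

**Lemma 4.** *For $g\in\{h,2h\}$,*
$$\Big\|\mu_g-\frac1{\sqrt n}\sum_k\alpha_kQ_k\sum_{0<r<h}\Big(1-\frac rg\Big)\nu_r\Big\|_p\lesssim\frac R{\sqrt n},$$
$$\Big\|V_g-\frac1n\sum_k\sum_{|r|<h}\Big(1-\frac{|r|}g\Big)Q_k\Lambda_rQ_k^\top\Big\|_{F,p}\lesssim\frac{R^2}{\sqrt n}.$$

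*Proof.* **Expectations.** Let $\chi(j,k)=\operatorname{Cov}(w_j,w_k)$, the indicator that $j$ and $k$ lie in the same block. Subtracting two instances of (5.14) gives
$$\sqrt n\,\mathbb E\mu_g=\sum_k\sum_{0<r<h}\chi(k-r,k)\alpha_kQ_k\nu_r+\tilde O(R).$$

Let $w'$ be an independent copy of $w$. Then $n\mathbb EV_g=\frac12\operatorname{Cov}(S^w-S^{w'})$. By (5.15), this equals $\frac12\operatorname{Cov}(J^w-J^{w'})+\tilde O(R^2\sqrt n)$. The matrix $\frac12\operatorname{Cov}(J^w-J^{w'})$ is exactly the left side of (5.16).

For $|r|<h$, the sequence $k\mapsto\chi(k+r,k)$ has period $g$ and mean $1-|r|/g$. For $f_k$ in any normed space, summation by parts gives
$$\Big\|\sum_k\big\{\chi(k+r,k)-1+|r|/g\big\}f_k\Big\|\le g\Big(\max_k\|f_k\|+\sum_k\|f_{k+1}-f_k\|\Big).$$
By (5.10) and (5.12), the right side is $\lesssim R$ for $f_k=\alpha_kQ_k\nu_{|r|}$. For $f_k=Q_k\Lambda_rQ_k^\top$ and the Frobenius norm, it is $\lesssim R^2\sqrt n$. This proves both claims with $\mathbb E\mu_g$ and $\mathbb EV_g$ in place of $\mu_g$ and $V_g$.

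**Fluctuations of $V_g$.** Write $D^Z_u$ for resampling $U_u$, and $D_v^w$ for resampling the weights in segment $v$. With $S=S^w$,
$$nD_u^ZV_g=\operatorname{Cov}^{\mathsf b}(D_u^ZS,S)+\operatorname{Cov}^{\mathsf b}(S^{(u)},D_u^ZS).$$
Apply the covariance identity in (F1) conditionally on the data. By Lemma 2(c),
$$n\|D^Z_uV_g\|_{F,p}\le2\sum_v\|D_v^wD_u^ZS\|_{2p}\|D_v^wS\|_{2p}\lesssim R^2.$$
The moment inequality in (F1) now gives $\|V_g-\mathbb EV_g\|_{F,p}\lesssim R^2/\sqrt n$.

**Fluctuations of $\mu_g$.** By (5.7),
$$S^w-S^1=-\sum_k\hat Q_k^1(w_k-1)(A_kx^w_{k-1}+\varepsilon_k).$$
Given the data, $w_k$ is independent of $x^w_{k^-}$. Subtracting this vector from $x^w_{k-1}$ and using the recursion, we obtain
$$\sqrt n\,\mu_g=\sum_k\hat Q_k^1z_k,\qquad z_k=A_k\sum_{k^-<j<k}\alpha_j\mathbb E^{\mathsf b}\big[(w_k-1)w_j(A_jx^w_{j-1}+\varepsilon_j)\big].$$
Here $\|z_k\|_p\lesssim R\alpha_k$. By Lemma 2(a),
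$$\|D_u^Zz_k\|_p\lesssim R\alpha_k\big(\mathbf 1\{|k-u\ell|\le3\ell\}+\alpha_{u\ell}\omega_{u\ell,k}\big),\qquad\|D_u^Z\hat Q_k^1\|_p\lesssim\alpha_k\omega_{u\ell,k}.$$
Summing over $k$ with (5.10) gives $\sqrt n\|D_u^Z\mu_g\|_p\lesssim R\alpha_{u\ell}$. Since $\sum_u\alpha_{u\ell}^2\lesssim1$, (F1) gives $\|\mu_g-\mathbb E\mu_g\|_p\lesssim R/\sqrt n$. ∎

**Proof of Theorem 4.** Take $p=8L$. For both values of $g$, consider the following functions of the data:

- the norms of the two deviations in Lemma 4;
- the conditional norms $(\mathbb E^{\mathsf b}|D_u^wD_v^wS^w|^p)^{1/p}$ and $(\mathbb E^{\mathsf b}|D_u^wH^w|^p)^{1/p}$, for all $u,v$.

Each exceeds three times its $L^p$ norm with probability at most $n^{-8}$. Let $\Omega$ be the event that none does. Its probability under the original chain is at least $1-Cn^{-6}-n^{-5}\ge1-1/n$. We work on $\Omega$.

For (ii), Lemma 4 and (5.6) give
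$$\tilde\mu=m_n+\tilde O(R/\sqrt n),\qquad\tilde V=\Sigma_n+\tilde O(R^2/\sqrt n).\tag{5.20}$$
By (5.17), $\tilde V\succeq cI$, and hence $V_{2h}\succeq cI$. For (i) we have $h=1$, so only the lag $r=0$ occurs in Lemma 4. Then (5.20) holds with $(\mu_1,V_1)$ in place of $(\tilde\mu,\tilde V)$, and $V_1\succeq cI$.

Let $g=1$ in case (i) and $g=2h$ in case (ii). We apply Theorem 1, conditionally on the data, to $F=V_g^{-1/2}(T_g^{\mathsf b}-\mu_g)$. By Lemma 2(c) and the definition of $\Omega$, the first hypothesis holds with $s\lesssim R/\sqrt n$.

For the second hypothesis, write $D_u=D_u^w$ and drop the superscript $w$. Put $\mathcal H=\sum_u\mathbb E^{\mathsf b}|D_uH|^2$, so that $\mathcal H\lesssim R^2\sqrt n$ on $\Omega$. Since $J$ is linear in the weights,
$$\sum_u\mathbb E^{\mathsf b}[D_uJ(D_uJ)^\top]=2\operatorname{Cov}^{\mathsf b}J\preceq4nV_g+4\operatorname{Cov}^{\mathsf b}H\preceq4nV_g+4\mathcal HI.$$
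Therefore
$$\frac1n\sum_u\mathbb E^{\mathsf b}[D_uS(D_uS)^\top]\preceq8V_g+\frac{10\mathcal H}nI\preceq9V_g.$$
Theorem 1 with $K=9$ gives $\rho(\operatorname{Law}^{\mathsf b}(F),\Phi)\lesssim R^2/\sqrt n$.

The replicate is $\mu_1+V_1^{1/2}F$ in case (i) and $\tilde\mu+\tilde V^{1/2}F$ in case (ii). By (5.17), (5.20) and (F4), its conditional law is within $\tilde O(R^2/\sqrt n)$ of $\mathcal N(m_n,\Sigma_n)$. Theorem 2 completes the proof. ∎

### 5.5 Proofs on products of random matrices

**Proof of Lemma 1.** The bound on $G$ follows from (3.1). For $\Gamma$ we use a blocking argument of the kind applied to bootstrap products in [1].

Fix a small constant $\delta\le\min\{1,\alpha_\infty/2\}$. For large $C_0$ we have $\alpha_0\ell\le\delta/2$. Cut $(j,k]$ into consecutive intervals $E$ with $\alpha_E:=\sum_{i\in E}\alpha_i\in[\delta,2\delta]$, and a final interval with sum below $\delta$. The product over the final interval has norm at most $C$.

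Every other interval has at least $2\ell$ elements. Expanding its product $\Gamma_E$ and using (3.1), we get
$$\|\Gamma_E\|_Q\le1-a\alpha_E/2+C\delta^2+C\|\Xi_E\|,\qquad\Xi_E=\sum_{i\in E}\alpha_iB_i.$$

Split $\Xi_E$ according to segments. The pieces from segments of the same parity are independent, and the squares of their almost sure bounds sum to at most $C\delta\alpha_0\ell$. Also $\|\mathbb E\Xi_E\|\le C(\alpha_0h+n^{-5})$. By (F2), A3 and $d\le n$,
$$\|\Xi_E\|_{2p}\le C\sqrt{(p+\log d)\alpha_0\ell}+Cn^{-5}\le\delta^2$$
once $C_0$ is large. Choosing first $\delta$ and then $C_0$, we find that the $L^{2p}$ norm of $\|\Gamma_E\|_Q$ is at most $e^{-a\alpha_E/4}$.

The products over the odd-numbered intervals are independent, and so are those over the even-numbered intervals. Cauchy–Schwarz between these two groups, followed by the equivalence of $\|\cdot\|$ and $\|\cdot\|_Q$, proves the lemma. ∎

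### 5.6 Technical lemmas

**(F1) Differences.** Let $F,F'$ be square-integrable functions of independent variables, and let $\xi_u(F)=\mathbb E[D_uF\mid X_v,\,v\le u]$. These are the martingale increments of $F-\mathbb EF$. As in (5.1), for vector-valued functions,
$$\operatorname{Cov}(F,F')=\sum_u\mathbb E[D_uF\,\xi_u(F')^\top].$$
Moreover,
$$\|F-\mathbb EF\|_p\le e\sqrt p\Big(\sum_u\|D_uF\|_p^2\Big)^{1/2}.$$
This holds for the Euclidean and Frobenius norms when $p\ge2$, and for the operator norm on $d\times d$ matrices when $p\ge2\vee\log d$.

The moment inequality follows by iterating [19, Proposition 4.3]. That result says that $\|X+Y\|^2\le\|X\|^2+(p-1)\|Y\|^2$ in the $L^p$ Schatten-$p$ norm, whenever $p\ge2$ and $\mathbb E[Y\mid X]=0$.

**(F2) Matrix Hoeffding inequality** [20]. If the $Y_i$ are independent centred $d\times d$ matrices with $\|Y_i\|\le c_i$, then
$$\mathbb P\Big(\Big\|\sum_i Y_i\Big\|\ge x\Big)\le2d\exp\Big(-\frac{x^2}{8\sum_ic_i^2}\Big).$$

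**(F3) Gaussian boundaries.** For convex $B$ and $r>0$, $\Phi(B^r\setminus B^{-r})\le Cd^{1/4}r$; see [21, 10]. Combined with Ledoux's inequality [22], this gives the following. If $Y,Y'$ are jointly Gaussian, each standard, with $\operatorname{Cov}(Y,Y')=(1-x)I$ and $0\le x\le1$, then $\mathbb P(Y\in B,Y'\notin B)\le Cd^{1/4}\sqrt x$.

**(F4) Gaussian comparison** [23, Theorem 1.1]. For $V,V'\succ0$, put $\mathsf d=\min\{1,\|V^{-1/2}V'V^{-1/2}-I\|_F\}$. Then
$$\mathsf d/100\le d_{\rm TV}\big(\mathcal N(0,V),\mathcal N(0,V')\big)\le3\mathsf d/2.$$
By Pinsker's inequality, we also have $d_{\rm TV}(\mathcal N(m,V),\mathcal N(m',V))\le|V^{-1/2}(m-m')|$.

**(F5) Log-concavity and isoperimetry.** The convolution of the indicator of a convex set with a Gaussian density is log-concave [24]. By the Gaussian isoperimetric inequality, $\Phi(B)\ge1/n$ implies $\Phi(B^{2\sqrt{2\log n}})\ge1-1/n$.

## 6 Conclusion

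Up to logarithmic factors, the law of the averaged LSA error can be estimated over convex sets at rate $d/\sqrt n$ and no faster. The usual multiplier bootstrap attains this rate for independent data, and an extrapolated block version attains it for uniformly ergodic Markov data. The exact logarithmic factors remain open, as does the sharp dependence on the mixing time and on the conditioning of $\bar A$.
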